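# A Short Proof of the Case–Suraj Theorem on Inferring $\Sigma^0_1$- vs. $\Sigma^0_2$-Definitions

Claude

*Autonomous unpublished manuscript*

## 1 Brief Summary of Results

This paper concerns machines that read the values of a computable function and conjecture definitions of it. Case and Suraj [CS02, Theorem 1.3] constructed a class of strictly increasing computable functions whose $\Sigma^0_2$-definitions can be learned with one conjecture. Ordinary programs for the class cannot be learned, even with a bounded number of errors. Peano Arithmetic proves that each learned definition defines an increasing computable function. Yet a sound theory fixed in advance proves no value from that definition, and proves no ordinary program for the function to be increasing.

We give a short proof of the full theorem. The required definition is one explicit sum, no recursion theorem is used, and one elementary lemma handles all the reasoning about limits inside Peano Arithmetic. Deleting a term of the sum gives the second theorem of [CS02].

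## 2 Introduction

Case, Jain and Sharma [CJS92] showed that more classes become learnable when the conjectured programs may revise their outputs finitely often. They also showed that such programs can make global properties of a function provable when ordinary programs do not. Provable computability of the learned definition first appears in [BCJS94]. Case and Suraj combined these phenomena in one class and added the unprovability of individual values, which connects the result with Popper's refutability principle.

Their proof is the closest earlier work, and we know of no other proof of the full theorem. It obtains four families of programs from the Operator Recursion Theorem. Values are chosen from prescribed blocks so as to avoid forbidden sets, and the final program searches for proofs about itself. The verification in Peano Arithmetic uses a lemma, eight further auxiliary facts, and two analyses of four cases each.

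Three changes remove this apparatus.

1. *Diagonalize on increments.* Raising one increment raises every later value. This spoils any number of predictions at once, and it preserves both monotonicity and rapid growth. Blocks and forbidden sets are then unnecessary.
2. *Hide all values with one bit.* Our functions have even values. To their definitions we add a bit that is zero, but not provably so. This replaces the self-referential proof search.
3. *Treat the ingredients alike.* Growth, diagonalization and the bit each come from a program that prints a sequence of numbers. They are combined by addition, so monotonicity and computability are provable whatever the programs print.

Several ideas are borrowed. From [CS02] we keep the plan of defeating each machine by its own function, labelled by its value at $0$, and the use of a finite/infinite case distinction inside arithmetic. Diagonalizations that win whether or not a search ends are standard in this area [CS83]. Lemma 1 is a form of the textbook fact that a set enumerable in increasing order is decidable [Rog67]. Outgrowing the provably total functions is a classical device (cf. [Fis65]), as is making a value depend on an undecided sentence. The sentence used here comes from the halting-problem form of Gödel's theorem [Kle52]. Each of these arguments is given below.

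## 3 Preliminaries

### 3.1 Notation

Let $N=\{0,1,2,\dots\}$. For $f:N\to N$, write $f[m]$ for the sequence $f(0),\dots,f(m-1)$. For a partial function $\eta$, write $\eta=^k f$ if $\eta$ is undefined or differs from $f$ at no more than $k$ arguments. Write $\eta=^\infty f$ if they agree at infinitely many arguments. *Monotone* means total and strictly increasing. The symbol $\uparrow$ indicates divergence.

### 3.2 Programs for $\Sigma^0_1$- and $\Sigma^0_2$-Definitions

As in [CS02], $\Sigma^0_1$-definitions are represented by ordinary programs, and $\Sigma^0_2$-definitions by limiting programs. Let $\varphi^1$ be a fixed acceptable programming system. The limiting system is $\varphi^2_p(x)=\lim_t \mathbf L(p,x,t)$, where $\mathbf L$ is a total computable function chosen so that

$$\varphi^2_p(x)=\lim_{t\to\infty}\varphi^1_p(x,t)\qquad\text{whenever $\varphi^1_p$ is total.}\tag{1}$$

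For example, $\mathbf L(p,x,t)$ may spend $t$ steps computing $\varphi^1_p(x,0),\varphi^1_p(x,1),\dots$ in turn, and return the last value obtained, or $0$ if there is none. We use only (1), which also holds for the $\mathbf L$ of [CS02].

### 3.3 Criteria of Success

A *machine* $\mathbf M$ is an algorithm that maps finite sequences to $N\cup\{?\}$. Fix an effective list $\mathbf M_0,\mathbf M_1,\dots$ of all machines, including those that diverge on some inputs.

**Definition 1.**

(a) $\mathbf M$ **Bc**$^k$*-identifies* $f$ if, for all but finitely many $m$, $\mathbf M(f[m])$ is a program $p$ with $\varphi^1_p=^k f$.

(b) $\mathbf M$ **LimFin***-identifies* $f$ if the sequence $\mathbf M(f[0]),\mathbf M(f[1]),\dots$ consists of finitely many ?'s followed by one number $e$ repeated forever, and $\varphi^2_e=f$. We then write $\mathbf M(f)=e$.

(c) **Fin***-identification* is defined as in (b), with $\varphi^1_e=f$.

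For each such criterion $\mathbf I$, let $\mathbf I(\mathbf M)$ be the set of computable functions that $\mathbf M$ identifies. Write $\mathcal C\in\mathbf I$ if $\mathcal C\subseteq\mathbf I(\mathbf M)$ for some $\mathbf M$.

## 4 Results

**PA** is first order Peano Arithmetic, and $\ll\mathsf A\gg$ is the natural arithmetical formula for a statement $\mathsf A$, with programs named by numerals. As in [CS02], the arithmetization is understood to be a standard one, so that **PA** verifies routine facts about programs, including (1). The statement "$\varphi^2_e$ is computable" says that $\varphi^2_e=\varphi^1_p$ for some $p$ with $\varphi^1_p$ total. A theory is *sound* if its theorems hold in the standard model.

**Theorem 1** (Case–Suraj [CS02, Theorem 1.3])**.** *For every sound, computably axiomatizable first order extension $\mathbf T$ of $\mathbf{PA}$, some class $\mathcal C$ of monotone computable functions has the following properties.*

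1. $\mathcal C\notin\bigcup_{k\in N}\mathbf{Bc}^k$.
2. *If $f\in\mathcal C$ and $\varphi^1_p=^\infty f$, then $\mathbf T\nvdash\ \ll\varphi^1_p\text{ is monotone}\gg$.*
3. *Some machine $\mathbf M$ has $\mathcal C\subseteq\mathbf{LimFin}(\mathbf M)$ and, whenever $f\in\mathcal C$ and $e=\mathbf M(f)$,*

   (a) $\mathbf{PA}\vdash\ \ll\varphi^2_e\text{ is monotone}\gg$,

   (b) $\mathbf T\nvdash\ \ll\varphi^2_e(x)=y\gg$ *for all $x,y\in N$, and*

   (c) $\mathbf{PA}\vdash\ \ll\varphi^2_e\text{ is computable}\gg$.

**Proof of Theorem 1.**

A *printer* is a program without input that prints a finite or infinite sequence of natural numbers, one at a time. For a printer $P$, let $P(i)$ be the $i$-th number printed, or $0$ if there is none. Counting starts at $1$, so $P(0)=0$. Define $P_t(i)$ in the same way from the first $t$ steps of the run.

**Lemma 1.** *For every printer $P$, $\mathbf{PA}$ proves:*

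(a) *for each $x$ there is an $s$ such that $P_t(i)=P(i)$ for all $i\le x$ and $t\ge s$;*

(b) *the function $i\mapsto P(i)$ is computable.*

*Proof.* Argue in **PA**. If $P$ prints nothing after some step $s$, then $P(i)=P_t(i)$ for all $i$ and all $t\ge s$. This gives (a), and it gives (b) because $P_s$ is computable.

Otherwise, induction on $x$ gives, for each $x$, a step $s$ by which $x$ numbers have been printed. This gives (a). For (b), compute $P(i)$ for $i\geq 1$ by running $P$ until its $i$-th number appears. $\square$

We use printers of three kinds.

**The printer $G$ (growth).** Let $p_1,p_2,\dots$ be an effective list of the programs $p$ such that $\mathbf T\vdash\ \ll\varphi^1_p\text{ is total}\gg$. For $x=1,2,\dots$ in turn, $G$ computes and prints

$$\varphi^1_{p_1}(x)+\dots+\varphi^1_{p_x}(x).$$

All these computations halt, since $\mathbf T$ is sound. For $n\in N$ and $a:N\to N$, put

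$$F^a_n(x)=2\Bigl(n+x+\sum_{i\le x}\bigl(G(i)+a(i)\bigr)\Bigr).\tag{2}$$

**The printer $D_n$ (diagonalization).** This printer repeats the following round.

> Suppose $\ell$ numbers have been printed so far. Let $a(1),\dots,a(\ell)$ be these numbers, let $a$ be $0$ elsewhere, and let $h=F^a_n$.
>
> Search for an $m>\ell$ such that $\mathbf M_n(h[m])$ is a program $p$ with $\varphi^1_p(x)=h(x)$ for at least $m$ arguments $x\ge m$.
>
> On finding one, print $m-\ell-1$ zeros and then a $1$, so that $D_n(m)=1$.

The function $h$ is computable uniformly in $n$ and the numbers already printed. So the search condition is r.e., and dovetailing finds a suitable $m$ if there is one. The program $D_n$ depends effectively on $n$.

**The printer $E$ (the bit).** By soundness, the r.e. set $\{q\mid \mathbf T\vdash\ \ll\varphi^1_q(q){\uparrow}\gg\}$ is contained in $\{q\mid\varphi^1_q(q){\uparrow}\}$, which is not r.e. So we may fix a $q$ for which $\varphi^1_q(q){\uparrow}$ is true but unprovable in $\mathbf T$. The printer $E$ runs $\varphi^1_q(q)$ and prints a $1$ if that computation halts. Thus in fact $E(1)=0$.

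Now let

$$f_n=F_n^{D_n},\qquad \mathcal C=\{f_n\mid n\in N\}.$$

By (2), $f_n$ is monotone, its values are even, and $f_n(0)=2n$. It is computable by Lemma 1(b).

**Claim 1.** *For all $n$ and $k$, $\mathbf M_n$ does not $\mathbf{Bc}^k$-identify $f_n$.*

*Proof.* Suppose some round of $D_n$ never ends. Then $f_n$ is the $h$ of that round. Since the search fails, no $\mathbf M_n(f_n[m])$ with $m>\ell$ is a program that agrees with $f_n$ infinitely often. The claim follows in this case.

Suppose instead that every round ends, and consider the $a,h,m,p$ of any round. We have $D_n(i)=a(i)$ for $i<m$ and $D_n(m)=1$, while $a(i)=0$ for $i\ge m$. By (2),

$$f_n[m]=h[m]\qquad\text{and}\qquad f_n(x)>h(x)\ \text{ for all }x\ge m.$$

Hence $\mathbf M_n(f_n[m])=p$, and $\varphi^1_p$ differs from $f_n$ at $m$ or more arguments. Since $m$ increases from round to round, infinitely many conjectures make more than $k$ errors. $\square$

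**Claim 2.** *If $\mathbf T\vdash\ \ll\varphi^1_p\text{ is monotone}\gg$, then $\varphi^1_p$ agrees with each $f_n$ only finitely often.*

*Proof.* Monotonicity includes totality, so $p=p_j$ for some $j\ge1$. For all $x\ge j$ we have $\varphi^1_p(x)\le G(x)<f_n(x)$. $\square$

For Clause 3, the $s$-$m$-$n$ theorem gives a computable function $e$ with

$$\varphi^1_{e(n)}(x,t)=E_t(1)+2\Bigl(n+x+\sum_{i\le x}\bigl(G_t(i)+(D_n)_t(i)\bigr)\Bigr).$$

This program just runs three printers for $t$ steps each and adds, so **PA** proves it total. By (1) and Lemma 1(a), for each $n$, **PA** proves

$$(\forall x)\quad\varphi^2_{e(n)}(x)=E(1)+2\Bigl(n+x+\sum_{i\le x}\bigl(G(i)+D_n(i)\bigr)\Bigr).\tag{3}$$

Lemma 1 applies to arbitrary printers. In particular, **PA** is not asked to prove that $\mathbf T$ is sound or that $G$ prints forever.

Let $\mathbf M$ output ? on the empty sequence, and $e(\lfloor f(0)/2\rfloor)$ on $f[m]$ for $m>0$.

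**Claim 3.** *$\mathbf M$ $\mathbf{LimFin}$-identifies $f_n$, with $\mathbf M(f_n)=e(n)$.*

*Proof.* Since $f_n(0)=2n$, the only conjecture is $e(n)$. Since $E(1)=0$, equation (3) gives $\varphi^2_{e(n)}=f_n$. $\square$

**Claim 4.** *$\mathbf{PA}$ proves that $\varphi^2_{e(n)}$ is monotone and computable.*

*Proof.* Argue in **PA**. The right side of (3) is defined for every $x$, and grows by at least $2$ from $x$ to $x+1$. It is formed by addition and bounded summation from $x$, the constants $E(1)$ and $n$, and the functions $G$ and $D_n$. These two functions are computable by Lemma 1(b), so the right side is too. $\square$

**Claim 5.** *For all $n,x,y$, $\ \mathbf T\nvdash\ \ll\varphi^2_{e(n)}(x)=y\gg$.*

*Proof.* Suppose $\mathbf T$ proves this equation. By soundness and Claim 3, $y=f_n(x)$, so $y$ is even. But by (3), **PA** proves that if $\varphi^1_q(q)$ halts, then $\varphi^2_{e(n)}(x)$ is odd. So $\mathbf T\vdash\ \ll\varphi^1_q(q){\uparrow}\gg$, contrary to the choice of $q$. $\square$

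Claims 1 and 2 give Clauses 1 and 2, and Claims 3–5 give Clause 3. $\square$ (Theorem 1)

The companion result needs no separate construction.

**Theorem 2** (Case–Suraj [CS02, Theorem 1.4])**.** *Theorem 1 remains true when Clause 1 is replaced by $\mathcal C\in\mathbf{Fin}$.*

**Proof of Theorem 2.** Replace each $D_n$ by a printer that prints nothing. Claims 2–5 still hold, since their proofs do not depend on what $D_n$ prints. By (2), an ordinary program for $f_n$ can now be computed from $n=f_n(0)/2$. Hence $\mathcal C\in\mathbf{Fin}$. $\square$ (Theorem 2)

## 5 Open Questions

Among the questions raised in [CS02], the following two bear on the method above. We do not settle them.

1. Do the theorems hold for $\Sigma^0_2$- vs. $\Sigma^0_3$-definitions with all functions in $\mathcal C$ still computable? Relativizing our construction does not suffice, because the relativized $G$ is not computable.
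2. Which global properties can take the place of monotonicity? Our proof relies on the freedom to raise all later values of a function, which many properties do not allow.
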